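# Zero Steady-State Error with a Fixed Error Nonlinearity: Noise Gaps and the Median

Claude

*Autonomous unpublished manuscript*

An adaptive filter with a constant step size is expected to leave a residual error whenever noise is present. This paper determines the noise distributions for which a time-invariant error nonlinearity removes that error. We assume i.i.d. noise of finite variance, independent Gaussian regressors, and nonlinearities of polynomial growth that are continuous almost everywhere. Exact convergence is possible if and only if the support of the noise has a gap, however short. It is possible with a monotone learning curve from every initial condition if and only if some gap does not split the noise into halves of equal probability. In that case one nonlinearity serves every filter length and input covariance, and almost sure convergence can also be obtained on a tapped delay line with Gaussian moving-average input. If the only gap lies at the median, a long filter with white input and step size inversely proportional to its length faces a barrier that takes exponential time to cross. Finally, for long filters with white input and finitely many gaps with power-law edges of exponent below two, we find the optimum asymptotic rate. For uniform noise it is attained by a dead zone with outer slope 3/2.

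**Keywords and phrases:** adaptive filter, error nonlinearity, steady-state error, exact convergence, energy conservation, dead zone.

## 1. INTRODUCTION

Al-Naffouri and Sayed [1] describe the steady-state error of an adaptive filter with an error nonlinearity as a positive root of a scalar equation. They also derive an optimum nonlinearity, the score of the error density. That nonlinearity changes as the filter converges, and they single out the estimation of the current error variance as the hard part of using it.

This suggests a question. Suppose that neither the nonlinearity nor the step size may change with time. For which noise distributions can the nonlinearity be chosen so that the equation of [1] has no positive root, and the filter identifies the unknown system exactly?

Table 1 gives the answer for independent Gaussian regressors. A *gap* is a maximal open interval that the noise avoids. It is a *median gap* if the noise has probability 1/2 on each side of it.

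TABLE 1: Three classes of noise.

| Noise | Examples | Best behavior of a fixed nonlinearity |
|---|---|---|
| No gap | Gaussian, Laplacian | Residual error |
| A median gap only | Laplacian with $(-\Delta,\Delta)$ removed | Exact convergence, across a barrier |
| An off-median gap | Uniform, binary, Laplacian with $(1,1+\Delta)$ removed | Exact and monotone convergence |

Related studies fall into two groups.

**I. Designs for general noise**

*Small-error designs:* linearization leads to the score of the noise density [2]. It reduces the residual error at a given convergence speed.

*Stage-dependent designs:* the nonlinearity of [1], like the optimal modulation functions of on-line learning [3], depends on the current error level.

**II. Exact convergence for special noise**

*Bounded noise:* dead-zone and set-membership filters ignore errors that the noise alone could explain [4, 5]. The closest results to ours are those of Rangan and Goyal [6], who prove almost sure convergence for such a recursion, and Powell [7], who bounds its mean-square error under uniform noise by a multiple of $1/i^2$ after $i$ samples.

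*Finite-alphabet noise:* adaptive reference echo cancellers subtract a decision on the interfering symbol from the error [8].

These designs exploit a noise bound or a noise alphabet. They do not address unbounded continuous noise, and they do not characterize the noise distributions that permit exact convergence.

### 1.1. The approach of this paper

(1) Section 2 derives a conservation relation for the gain of a nonlinearity, integrated over all error levels. It shows why the median is special.

(2) Section 3 proves that the median is the only obstruction to using a gap. This is the main step. It needs no density, symmetry, or regularity of the noise.

(3) Section 4 establishes Table 1 for the actual recursion, and then removes the independence assumption in the off-median case.

(4) Section 5 optimizes the asymptotic rate of a long filter over all admissible fixed nonlinearities.

### 1.2. Notation

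Data are real, and regressors are row vectors of length $M$. The variable $Z$ is standard Gaussian, $\phi_S$ is the $N(0,S)$ density, and $z_\beta=E|Z|^\beta$. We write $x_+=\max(x,0)$, and $E_i$ for expectation given the data before time $i$. Positive constants $c,C$ may change from line to line.

## 2. FIXED NONLINEARITIES AND THEIR GAIN

Given $d(i)=\mathbf u_i\mathbf w^o+v(i)$, consider
$$\mathbf w_{i+1}=\mathbf w_i+\mu f[e(i)]\mathbf u_i^T,\qquad e(i)=d(i)-\mathbf u_i\mathbf w_i, \tag{1}$$
with a constant $\mu>0$ and deterministic $\mathbf w^o,\mathbf w_0$. We use the following assumptions.

**(AN)** The noise is i.i.d., has finite variance, and is independent of the regressors.

**(AF)** The function $f$ is *admissible*: it is Borel, has at most polynomial growth, and is continuous at Lebesgue-almost every point.

**(AI)** The regressors are i.i.d. $N(0,\mathbf R)$ with $\mathbf R>0$.

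Assumption (AF) covers all the nonlinearities in Table 1 of [1]. Assumption (AI) is relaxed in Section 4.3.

Let $v$ have the noise distribution, with distribution function $F$ and closed support $K$. The gaps are the components of $\mathbb R\setminus K$, and they may be unbounded. On a median gap $F=1/2$. There is at most one such gap, and it is bounded.

### 2.1. The energy relation

Put $\tilde{\mathbf w}_i=\mathbf w^o-\mathbf w_i$, $e_a(i)=\mathbf u_i\tilde{\mathbf w}_i$, and $V_i=\|\tilde{\mathbf w}_i\|^2$. The energy relation of [1] reads
$$V_{i+1}-V_i=-2\mu e_a(i)f[e(i)]+\mu^2\|\mathbf u_i\|^2f^2[e(i)]. \tag{2}$$
Given the past, $e_a(i)$ is exactly Gaussian with variance $S_i=\tilde{\mathbf w}_i^T\mathbf R\tilde{\mathbf w}_i$. With $e_a=\sqrt S Z$ independent of $v$, and $e=e_a+v$, define
$$G_f(S)=E\big[e_af[e]\big],\qquad Q_f(S)=E\big[2e_af[e]-f^2[e]\big]. \tag{3}$$
Both functions are smooth for $S>0$. In the notation of [1], $G_f=Sh_G$ and $Q_f=2Sh_G-h_U$.

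With $\gamma=\mu\operatorname{Tr}(\mathbf R)$, the steady-state equation (54) of [1] becomes $Q_{\gamma f}(S)=0$. We seek instead
$$Q_{\gamma f}(S)>0\quad\text{for all }S>0, \tag{4}$$
so that energy is lost at every error level.

### 2.2. Where the nonlinearity must vanish

Suppose that each $v_j$ has the law of $v$, and that both $x_j$ and $f[v_j+x_j]$ tend to zero in probability. Then
$$f=0\quad\text{Lebesgue-almost everywhere on }K. \tag{5}$$
Otherwise $f$ is continuous and nonzero at some point of $K$. Then $|f|$ is bounded below on a neighborhood of that point, which $v_j+x_j$ enters with probability bounded away from zero for large $j$.

We apply this in two situations.

(a) If $Q_f(S)\ge0$ for small $S$, the Cauchy-Schwarz inequality gives $Ef^2[e]\le4S$. Hence (5) holds.

(b) If $\tilde{\mathbf w}_i\to0$ in probability, then $e_a(i)$ and $f[e(i)]$ tend to zero in probability. Hence (5) holds. If $\tilde{\mathbf w}_0\ne0$, then $f$ cannot vanish almost everywhere on $\mathbb R$, because the errors would have densities and the filter would never move.

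Thus all adaptation must come from errors that fall in gaps.

### 2.3. A gain conservation relation

We have
$$G_f(S)=\int f[e]\,E\big[(e-v)\phi_S(e-v)\big]\,de. \tag{6}$$
For $x\neq0$ and $\beta\ge0$, the substitution $z=|x|/\sqrt S$ gives
$$\int_0^\infty\phi_S(x)S^{-1-\beta/2}\,dS=z_\beta|x|^{-1-\beta}. \tag{7}$$
Take $\beta=0$. For integrable $f$, Fubini's theorem yields the absolutely convergent identity
$$\int_0^\infty h_G[S]\,dS=\int f[e]\,\big(2F(e)-1\big)\,de. \tag{8}$$

This relation acts like Bode's sensitivity integral in feedback design. If $f$ is supported in a median gap, the right side is zero. Positive gain at some error levels must then be paid for by negative gain at others.

## 3. THE STEADY-STATE EQUATION

By (5) and (8), condition (4) requires an off-median gap. We now show that one such gap suffices.

### 3.1. Small and large errors

Fix a gap $(a,b)$. After replacing $v$ by $-v$ and $f[e]$ by $-f[-e]$ if necessary, we may assume that $a$ is finite.

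An *edge function of order* $n\ge3$ is a $C^2$ function whose support is a compact subset of $[a,b)$ and which equals $(e-a)^n$ on some interval $[a,a+\delta]$. It is Lipschitz and vanishes on $K$. Define
$$H_f(\tau)=\int f[e]\,E\big[(e-v)\exp(-\tau(e-v)^2)\big]\,de,\qquad\tau\ge0. \tag{9}$$
This function is continuous, and $H_f(1/2S)=\sqrt{2\pi S}\,G_f(S)$. The second-order terms in (2) will be controlled by
$$D_k(S)=E\big[(1+Z^2)^k\big(f^2[e]+e_a^2f'[e]^2\big)\big]. \tag{10}$$

**Lemma 1.** *Let $f$ be an edge function of order $n\ge2k+3$.*

*(a) For every $\eta>0$ and all sufficiently small $S$, we have $G_f(S)\ge\exp(-\eta/S)$ and $D_k(S)\le CG_f(S)$.*

*(b) If $H_f(0)>0$, then $G_f(S)\ge cS^{-1/2}$ and $D_k(S)\le CG_f(S)$ for all sufficiently large $S$.*

*Proof.* Put $\sigma=\sqrt S\le1$ and $t=(a-v)/\sigma$. Whenever $|e_a|$ is below a fixed threshold, $f[e]=\sigma^n(Z-t)_+^n1_{\{v\le a\}}$, with the corresponding formula for $f'$. Up to errors $O(\exp(-c/S))$, therefore, $G_f$ and $D_k$ equal
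$$\sigma^{n+1}E\big[Z(Z-t)_+^n;\,v\le a\big]$$
and
$$\sigma^{2n}E\big[(1+Z^2)^k\big((Z-t)_+^{2n}+n^2Z^2(Z-t)_+^{2n-2}\big);\,v\le a\big],$$
respectively. For deterministic $t\ge0$ and $j\ge1$, the substitution $Z=t+s/(1+t)$ shows that
$$E\big[(1+Z^2)^k(Z-t)_+^j\big]\asymp(1+t)^{2k-j}P(Z>t), \tag{11}$$
with constants depending only on $j$ and $k$. Also $E[Z(Z-t)_+^n]=nE(Z-t)_+^{n-1}$.

Given $v\le a$, the first expectation is thus at least $c(1+t)^{1-n}P(Z>t)$. The second is at most $C(1+t)^{2k+4-2n}P(Z>t)$. Since $n\ge2k+3$, the first dominates the second up to a constant.

For every $\varepsilon>0$, the event $a-\varepsilon\le v\le a$ has positive probability. Restricting to it shows that the main term of $G_f$ exceeds $\exp(-\varepsilon^2/S)$ for small $S$. This absorbs the error terms and proves (a).

For (b), note that $G_f(S)\sim H_f(0)/\sqrt{2\pi S}$ as $S\to\infty$. Moreover $D_k(S)\le CS^{-1/2}$, because $(1+z^2)^k\phi_1(z)$ is bounded, $f$ has compact support, and $Ev^2<\infty$. ∎

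### 3.2. Making the gain positive at every level

We claim that an off-median gap carries an edge function, of any prescribed order, with $H_f>0$ on $[0,\infty)$.

If $b=\infty$, any nonnegative edge function works, since $e-v>0$ in (9). Otherwise translate the noise and the nonlinearity so that the gap is $(-\ell,\ell)$. Suppose that no edge function of the prescribed order has $H_f>0$ on $[0,\infty)$. We show that the gap must be a median gap. The general pattern, separation followed by analytic continuation, is familiar from the proof of Runge's theorem.

#### 3.2.1 A separating kernel

Fix one edge function $f_0$ of that order. By Lemma 1(a), there is a positive continuous function $W$ on $[0,\infty)$ that equals $H_{f_0}$ for large $\tau$. It satisfies $W(\tau)\ge c_\eta\exp(-\eta\tau)$ for every $\eta>0$.

Let $\varphi$ range over the $C^2$ functions with compact support in $(-\ell,\ell)$. Each $f_0+\varphi$ is an edge function of the same order. Since $H_\varphi$ decays exponentially, $H_\varphi/W\to0$ as $\tau\to\infty$.

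The functions $(H_{f_0}+H_\varphi)/W$ thus form an affine subspace of $C[0,\infty]$, and all equal 1 at infinity. By hypothesis this subspace misses the open cone of strictly positive functions. The Hahn-Banach and Riesz theorems give a probability measure $\nu$ on $[0,\infty]$ with
$$\int\frac{H_{f_0}}{W}\,d\nu\le0,\qquad\int\frac{H_\varphi}{W}\,d\nu=0\quad\text{for all }\varphi. \tag{12}$$

The first relation shows that $\nu$ is not concentrated at infinity. Hence
$$\kappa(z)=z\int_{[0,\infty)}\exp(-\tau z^2)\,\frac{\nu(d\tau)}{W(\tau)} \tag{13}$$
is strictly positive for $z>0$. It is odd and analytic where $\operatorname{Re}z^2>0$, and $|\kappa(z)|\le C_\eta|z|$ where $\operatorname{Re}z^2\ge\eta$.

By Fubini's theorem, the second relation in (12) gives $E\kappa(e-v)=0$ throughout the gap. Let $p_+$ be the law of $v$ restricted to $\{v\ge\ell\}$, and $p_-$ the law of $-v$ restricted to $\{v\le-\ell\}$. Both are unnormalized measures on $[\ell,\infty)$, and
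$$\int\kappa(y+e)\,p_-(dy)=\int\kappa(y-e)\,p_+(dy),\qquad|e|<\ell. \tag{14}$$

#### 3.2.2 Continuation across the gap

On the strip $|\operatorname{Im}z|<\ell/4$, define
$$\Psi(z)=\begin{cases}\int\kappa(y+z)\,p_-(dy),&\operatorname{Re}z>-\ell/2,\\[1mm]\int\kappa(y-z)\,p_+(dy),&\operatorname{Re}z<\ell/2.\end{cases} \tag{15}$$
In each formula, the square of the argument of $\kappa$ has real part at least $3\ell^2/16$. Both formulas are therefore analytic, and by (14) they agree on their overlap. Thus $\Psi$ is analytic on the strip, positive on the real line, and bounded in modulus by $C(1+|z|)$.

For $x>0$ we have
$$\int\Psi(x+y)\,p_+(dy)=\int\Psi(-x-y)\,p_-(dy), \tag{16}$$
because both sides equal $\iint\kappa(x+y+y')\,p_+(dy)p_-(dy')$. Both sides are analytic on the strip, so (16) holds for every real $x$.

#### 3.2.3 Comparing the two masses

For $0<\varepsilon\le1$, let $I_\varepsilon(y)=\int\Psi(x+y)\exp(-\varepsilon|x|)\,dx$. Integrating (16) against $\exp(-\varepsilon|x|)$ gives
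$$E\left[\operatorname{sign}(v)\,\frac{I_\varepsilon(v)}{I_\varepsilon(0)}\right]=0. \tag{17}$$
Since $\Psi>0$, the ratio $I_\varepsilon(y)/I_\varepsilon(0)$ lies between $\exp(-\varepsilon|y|)$ and $\exp(\varepsilon|y|)$. It therefore tends to 1 as $\varepsilon\to0$, and is at most 3 for $|y|\le1/\varepsilon$.

For $|y|>1/\varepsilon$, we have $I_\varepsilon(y)\le C(|y|/\varepsilon+\varepsilon^{-2})\le Cy^2$, while $I_\varepsilon(0)\ge I_1(0)>0$. The ratio is thus at most $C(1+y^2)$ everywhere.

Dominated convergence in (17) gives $E\operatorname{sign}(v)=0$. The gap is a median gap, and the claim follows.

Combining the claim with Lemma 1, and using continuity on the remaining compact range of $S$, we arrive at the following statement.

**Theorem 1 (gap criterion).** *Assume (AN). An admissible $f$ and a constant $\gamma>0$ satisfying (4) exist if and only if the noise has an off-median gap. In that case, for each $k$, there is an edge function with $H_f(0)>0$ and*
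$$G_f(S)>0,\qquad D_k(S)\le CG_f(S)\qquad\text{for all }S>0. \tag{18}$$
*In particular, $Q_{\gamma f}\ge\gamma G_f$ for all sufficiently small $\gamma$.*

**Remark.** Some regularity of $f$ is needed for necessity. Let $\{x_k\}_{k\ge1}$ be a dense set of nonzero points. Let $v$ equal $x_k$ with probability $p_k>0$ and zero otherwise, with $P(v=0)\ge1/2$. Set $f[e]=0$ if $|e-x_k|<2^{-k-2}|x_k|$ for some $k$, and $f[e]=e$ otherwise.

Off these intervals the integrand of $Q_f$ is $e_a^2-v^2$. Since $|z|^3\phi_1(z)<1/2$, the atom at zero contributes at least $S/4$. Chebyshev's inequality then gives $Q_f(S)\ge S(1/4-\sum_k4^{k+2}p_k)$. For sufficiently small $p_k$ this is positive, although the noise has no gap.

## 4. CONVERGENCE OF THE FILTER

### 4.1. An off-median gap

Given $\tilde{\mathbf w}_i\ne0$, write $e_a(i)=\sqrt{S_i}Z$ and $\mathbf u_i=Z\mathbf r+\mathbf u'$. Here $\mathbf u'$ is Gaussian and independent of $Z$, and $\|\mathbf r\|^2+E_i\|\mathbf u'\|^2=\operatorname{Tr}(\mathbf R)$. Hence
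$$E_i\big[\|\mathbf u_i\|^{2k}\mid Z\big]\le C_k\operatorname{Tr}(\mathbf R)^k(1+Z^2)^k. \tag{19}$$

An edge function with Lipschitz constant $L$ satisfies $|f[e]|\le L|e_a|$, since $f[v]=0$. Also $\mu S_i\le\gamma V_i$. For $\gamma\le1$, relations (2) and (19) therefore give
$$E_i[V_{i+1}-V_i]\le-2\mu G_f(S_i)+C\mu\gamma D_3(S_i),$$
$$E_i(V_{i+1}-V_i)^2\le C\mu\gamma V_iD_3(S_i).$$
On any set of values of $S_i$ where $D_3\le CG_f$, it follows that
$$E_iV_{i+1}\le V_i-\mu G_f(S_i),\qquad E_iV_{i+1}^2\le V_i^2, \tag{20}$$
provided $\gamma\le\gamma_0$. The threshold $\gamma_0$ does not depend on $M$ or $\mathbf R$.

Take $f$ from Theorem 1 with $k=3$, so that (20) holds everywhere. Then $V_i$ converges almost surely, and $\mu\sum_iEG_f(S_i)\le V_0$. Since $G_f$ is positive and continuous, the limit is zero. The bound $EV_i^2\le V_0^2$ gives uniform integrability, so $EV_i$ decreases to zero.

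To bound the time, suppose $EV_N>\varepsilon$. For every $i\le N$, the two moment bounds imply
$$P\big(\varepsilon/4\le V_i\le4V_0^2/\varepsilon\big)\ge\varepsilon^2/(8V_0^2).$$
Thus $EG_f(S_i)\ge c$ and $\mu N\le V_0/c$. This constant depends on $\mathbf R$ only through its extreme eigenvalues.

### 4.2. A median gap

#### 4.2.1 Convergence remains possible

Choose an edge function of order 9 with $H_f(0)=\int(e-Ev)f[e]\,de>0$. This can be arranged by adding a bump inside the gap. By Lemma 1, there are $0<S'<S''$ such that $G_f>0$ and (20) hold for $S_i\in(0,S']\cup[S'',\infty)$ and $\gamma\le\gamma_0$. Enclose the remaining nonzero states in a shell $\mathcal B=\{\varepsilon\le\|\tilde{\mathbf w}\|^2\le\Lambda\}$.

At any $\tilde{\mathbf w}\ne0$, the values $v=a$ and $\mathbf u=t\tilde{\mathbf w}^T/\|\tilde{\mathbf w}\|^2$ make (2) negative for small $t>0$. These values lie in the support of the data. By continuity and compactness, there is $\eta>0$ such that the energy drops by at least $\eta$, with probability at least $\eta$, whenever it lies in $[\varepsilon/2,\Lambda]$.

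From $\mathcal B$, the energy therefore falls below $\varepsilon/2$ within a bounded number of steps, with probability bounded below. By the maximal inequality for nonnegative supermartingales, it then stays below $\varepsilon$ forever with probability at least 1/2. The expected number of visits to $\mathcal B$ is thus finite.

The drifts of $V_i$ and $V_i^2$ are bounded on $\mathcal B$. Hence (20) holds up to nonnegative terms of finite total expectation. As before, $V_i\to0$ almost surely and $\sup_iEV_i^2<\infty$, so $EV_i\to0$.

#### 4.2.2 The barrier

Suppose that the median gap is the only gap. Let $f$ be any admissible function that satisfies (5) and is not zero almost everywhere. We may take $f$ to be bounded, after changing it on a null set.

By (8), $G_f(S_*)\le0$ for some $S_*>0$. If $S_0=S_*$, then (2) gives $EV_1>V_0$ for every step size.

Now let $\mathbf R=\mathbf I$ and $\mu=\gamma/M$, with $\gamma$ fixed. Then $Q_{\gamma f}<0$ on an interval $[S',S'']$ around $S_*$. We use an exponential supermartingale, as in [9]. Put $Y=M(V_{i+1}-V_i)$, so that $Y\ge-C|e_a(i)|$.

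For $V_i\in[S',S'']$ and large $M$,
$$E_iY=-Q_{\gamma f}(V_i)+O(1/M)\ge c,\qquad E_iY^4\le C.$$
Taylor's formula gives $E_i\exp(-\zeta Y)\le1$ for a small $\zeta>0$ independent of $M$. For $V_i>S''$ and large $M$,
$$E_i\exp(-\zeta MV_{i+1})\le2\exp\big(-(\zeta M-C)V_i\big)\le C\exp(-\zeta MS'').$$
Stopping when $V_i$ first reaches $[0,S']$, we obtain, for $V_0\ge S''$,
$$P\Big(\min_{i\le N}V_i\le S'\Big)\le(1+CN)\exp\big(-\zeta M(S''-S')\big). \tag{21}$$

Together with Section 2.2(b), this proves the following classification.

**Theorem 2 (exact convergence).** *Consider (1) under (AN), (AF), and (AI).*

*(a) If the noise has no gap, no choice of $f$ and $\mu$ gives $\tilde{\mathbf w}_i\to0$ in probability from a nonzero initial error.*

*(b) If the noise has a gap, there are a compactly supported $C^2$ function $f$ and a number $\gamma_0>0$, depending only on the noise, with the following property. For every $M$, $\mathbf R$, and $\mathbf w_0$, and every $\mu\le\gamma_0/\operatorname{Tr}(\mathbf R)$, we have $\tilde{\mathbf w}_i\to0$ almost surely and in mean square.*

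*(c) If some gap is off the median, $f$ and $\gamma_0$ can be chosen so that $EV_i$ is also nonincreasing. Moreover, $EV_i\le\varepsilon$ for $i\ge T/\mu$, where $T$ depends only on the noise, $\varepsilon$, $V_0$, and the extreme eigenvalues of $\mathbf R$.*

*(d) Suppose that the only gap is a median gap. Let $f$ give $\tilde{\mathbf w}_i\to0$ in probability for at least one choice of $M,\mathbf R,\mu$, and $\tilde{\mathbf w}_0\ne0$. Then for every $M,\mathbf R,\mu$, some initial condition gives $EV_1>V_0$. Furthermore, for every $\gamma>0$ there are $0<S'<S''$ and $c>0$ such that, if $\mathbf R=\mathbf I$, $\mu=\gamma/M$, $V_0\ge S''$, and $M$ is large,*
$$P\big(V_i\le S'\text{ for some }i\le\exp(cM)\big)\le\exp(-cM).$$

### 4.3. Removing the independence assumption

Replace (AI) by the following assumption.

**(AD)** The regressors form a stationary zero-mean Gaussian sequence with covariance $\mathbf R>0$. For some $m\ge1$, $\mathbf u_i$ and $\mathbf u_j$ are independent whenever $|i-j|>m$.

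This includes a tapped delay line driven by a nonzero Gaussian moving average of finite order. We use the classical device of delaying the weights; see [10] for LMS with finitely dependent data. Constants in this subsection may depend on the input distribution, but not on $\mu\le1$.

Take $f$ from Theorem 1 with $k=2m+1$, and let $L\ge1$ be a Lipschitz constant. The delayed error $\mathbf x_i=\tilde{\mathbf w}_{\max(i-m,0)}$ is independent of $(\mathbf u_l,v(l))_{l\ge i}$. Define
$$\rho_i=1+\|\mathbf u_i\|^2,\qquad g_i=EG_f(\mathbf x_i^T\mathbf R\mathbf x_i),$$
$$s_i=\|\mathbf u_i\|\,|f[e(i)]|,\qquad\hat s_i=\|\mathbf u_i\|\,|f[\mathbf u_i\mathbf x_i+v(i)]|,$$
with $s_i=0$ for $i<0$. Then
$$s_i\le\hat s_i+\mu L\rho_i\sum_{j=i-m}^{i-1}s_j.$$
Iterate this inequality. There are at most $2^{j-r}$ chains from $r$ to $j$, and each has at least $(j-r)/m$ links. Therefore
$$t_j:=s_j\prod_{l=j+1}^{j+m}\rho_l\le\sum_{r=0}^j(2L\mu^{1/m})^{j-r}\,\hat s_r\prod_{l=r+1}^{j+m}\rho_l. \tag{22}$$

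Regress each $\mathbf u_l$, $l>r$, on $\mathbf u_r$. At most $m$ regression matrices are nonzero. The residuals are $m$-dependent and independent of $\mathbf u_r$. Hölder's inequality over the residue classes modulo $m+1$ gives
$$E\Big[\prod_{l=r+1}^{j+m}\rho_l^2\,\Big|\,\mathbf u_r\Big]\le C^{j-r+1}\rho_r^{2m}.$$
By (18) and (19), $E[\rho_r^{2m}\hat s_r^2]\le Cg_r$. For small $\mu$, Minkowski's inequality in (22) now yields $(Et_j^2)^{1/2}\le C\sum_{r\le j}2^{r-j}\sqrt{g_r}$. Hence
$$\sum_{j\le N}Et_j^2\le C\sum_{j\le N}g_j. \tag{23}$$

Let $\psi(x)=xEf[v+x]$. Its second derivative is bounded, because $|x|P(v+x\in\operatorname{supp}f)$ is bounded. We also have
$$E\psi(\mathbf u_i\mathbf x_i)=g_i,\qquad E\psi'(\mathbf u_i\mathbf x_i)^2\le Cg_i,\qquad|e_a(i)-\mathbf u_i\mathbf x_i|\le\mu\sum_{j=i-m}^{i-1}t_j,$$
where the middle bound follows from (18). Expanding $\psi(e_a(i))$ around $\mathbf u_i\mathbf x_i$ in the expectation of (2) gives
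$$EV_{i+1}-EV_i\le-2\mu g_i+C\mu^2\Big(g_i+\sum_{j=i-m}^iEt_j^2\Big).$$
Summing and using (23), we obtain $EV_{N+1}+\mu\sum_{i\le N}g_i\le V_0$ for small $\mu$.

Almost surely, then, $G_f(S_i)\to0$ and the step lengths $\mu s_i$ tend to zero. Consequently $V_i$ tends either to zero or to infinity. Fatou's lemma excludes infinity.

**Theorem 3 (dependent regressors).** *Assume (AN) and (AD), and suppose that the noise has an off-median gap. There are a compactly supported $C^2$ function $f$ and a number $\mu_0>0$, depending on the noise and input distributions, such that for all $\mu\le\mu_0$ and all $\mathbf w_0$, we have $EV_i\le V_0$ and $\tilde{\mathbf w}_i\to0$ almost surely.*

## 5. OPTIMUM CHOICE OF THE FIXED NONLINEARITY

Return to (AI) with $\mathbf R=\mathbf I$, and absorb $\gamma$ into $f$, so that $\mu=1/M$. By (2), the increments of $V_i$ have conditional mean $-Q_f(V_i)/M+O(M^{-2})$ and variance $O(M^{-2})$. These estimates are uniform on compact subsets of $(0,\infty)$. Doob's and Gronwall's inequalities give the usual long-filter limit [11]: $V_{\lfloor tM\rfloor}$ converges in probability to the solution of
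$$\dot S(t)=-Q_f(S(t)),\qquad S(0)=S_0>0, \tag{24}$$
for as long as that solution exists. It tends to zero exactly when $Q_f>0$ on $(0,S_0]$.

Call each finite endpoint of a gap an *edge*, counting an isolated point of $K$ twice. We assume the following.

**(AE)** There are finitely many gaps, and at least one. For some $0\le\alpha<2$, the probability that $v$ lies within distance $y$ of the $j$th edge is $(\omega_j+o(1))y^\alpha$ as $y\downarrow0$, with $\omega_j>0$.

Atoms correspond to $\alpha=0$, and jumps of a density to $\alpha=1$. Put
$$\omega=\sum_j\omega_j,\qquad q^\star=\frac{\alpha+2}{4}\,\omega z_\alpha. \tag{25}$$

### 5.1. A bound for every fixed nonlinearity

For $e\notin K$, define
$$A_\beta(e)=E\,\frac{\operatorname{sign}(e-v)}{|e-v|^\beta},\qquad B_\beta(e)=E\,\frac1{|e-v|^{1+\beta}}.$$
Suppose that $f$ vanishes outside a set $\Omega\subset\mathbb R\setminus K$ with $\int_\Omega E|e-v|^{1-\beta}de<\infty$. Then (7) extends (8) to
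$$\int_0^\infty\frac{Q_f(S)}{S^{1+\beta/2}}\,dS=z_\beta\int_\Omega(2fA_\beta-f^2B_\beta)\,de\le z_\beta\int_\Omega\frac{A_\beta^2}{B_\beta}\,de. \tag{26}$$
The interchange is valid, with the value $-\infty$ allowed, because $2e_af-f^2\le e_a^21_\Omega$ has an integrable majorant.

At distance $y$ from the $j$th edge, noise from across the gap contributes $O(1)$. Integration by parts and (AE) give
$$|A_\beta|\sim E|e-v|^{-\beta}\sim\omega_j\frac{\Gamma(\alpha+1)\Gamma(\beta-\alpha)}{\Gamma(\beta)}\,y^{\alpha-\beta} \tag{27}$$
as $y\downarrow0$, uniformly for $\beta$ in compact subsets of $(\alpha,\infty)$.

Now suppose that $S(t)\to0$, so that (5) holds. Take $\Omega=\{0<\operatorname{dist}(e,K)<\delta\}$ with $\delta$ small, and $\beta=2+\alpha-\eta$ with $\eta\downarrow0$. By (27), the integrability condition for (26) holds.

The part of $f$ outside $\Omega$ contributes at most $E[e_a^2;|e_a|\ge\delta]$ to $Q_f$. Also $|Q_{f1_\Omega}(S)|\le CS^{-1/2}$. Passing from $f$ to $f1_\Omega$, and extending the integral from $S_0$ to infinity, therefore costs at most a constant independent of $\eta$.

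By (27), near the $j$th edge $A_\beta^2/B_\beta$ is asymptotic to $y^{\eta-1}$ times a coefficient tending to $\omega_j(\alpha+2)/(2\alpha+2)$. Since $z_{\alpha+2}=(\alpha+1)z_\alpha$, we obtain
$$\int_0^{S_0}Q_f(S)S^{-2-(\alpha-\eta)/2}\,dS\le\frac{2q^\star+o(1)}{\eta}.$$
Apply the Cauchy-Schwarz inequality to $\int_0^{S_0}S^{\eta/2-1}dS\sim2/\eta$. This gives
$$\int_0^\infty S(t)^{(\alpha+\eta)/2}\,dt=\int_0^{S_0}\frac{S^{(\alpha+\eta)/2}}{Q_f(S)}\,dS\ge\frac{2-o(1)}{\eta q^\star}. \tag{28}$$

If $\alpha>0$ and eventually $S(t)^{\alpha/2}\le r/t$, the left side is at most $(\alpha r+o(1))/\eta$. Thus $r\ge2/(\alpha q^\star)$.

If $\alpha=0$ and eventually $S(t)\le\exp(-rt)$ with $r>0$, the left side is at most $2/(r\eta)+O(1)$. Thus $r\le q^\star$.

### 5.2. Attaining the bound

Let $f$ be Lipschitz, vanish on $K$, and have one-sided slope $\theta\in(0,2)$ on the gap side of every edge. Consider a small a priori error of size $x$ directed into the gap at the $j$th edge. By (AE), that edge contributes asymptotically
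$$\frac{\omega_j\theta x^{\alpha+1}}{\alpha+1}\quad\text{and}\quad\frac{2\omega_j\theta^2x^{\alpha+2}}{(\alpha+1)(\alpha+2)}$$
to the noise averages of $|f|$ and $f^2$. Dominated convergence then gives
$$Q_f(S)\sim\omega z_\alpha\,\theta\Big(1-\frac{\theta}{\alpha+2}\Big)S^{1+\alpha/2},\qquad S\downarrow0. \tag{29}$$
The coefficient equals $q^\star$ at $\theta=1+\alpha/2$.

It remains to combine this slope with $Q_f>0$ everywhere. Assume that some gap is off the median, and let $f_1$ be a small multiple of the function in Theorem 1. Its slope is zero at every edge. Choose $\delta_0$ less than half the length of every gap. Lemma 1 gives
$$Q_{f_1}(S)\ge cS^{-1/2}\exp(-\delta_0^2/2S),\qquad S>0.$$

For $\delta<\delta_0$, let $f_2=\pm2\min(y,\delta-y)$ at distance $y<\delta$ inside a gap, and $f_2=0$ elsewhere. Use the positive sign at left edges and the negative sign at right edges.

When $v$ lies behind the relevant edge, $e_a$ has the sign of $f_2$ and $|f_2|\le2|e_a|$. The integrand of $Q_{f_2}$ is then nonnegative. When $v$ lies across the gap, $|e_a|\ge\delta_0$. Hence
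$$Q_{f_2}(S)\ge-C\delta^2S^{-1/2}\exp(-\delta_0^2/2S).$$
Set $f=(1-\theta/2)f_1+(\theta/2)f_2$. Since $Q_f$ is concave in $f$, it is positive for all $S$ when $\delta$ is small. Integrating (24) with the help of (29) completes the proof of the following result.

**Theorem 4 (optimum fixed nonlinearity).** *Assume (AN) and (AE). For every admissible $f$ whose long-filter learning curve (24) tends to zero,*
$$\limsup_{t\to\infty}\,t\,S(t)^{\alpha/2}\ge\frac2{\alpha q^\star}\quad(\alpha>0),\qquad\limsup_{t\to\infty}\frac{\log S(t)}t\ge-q^\star\quad(\alpha=0).$$
*If some gap is off the median, there is a Lipschitz nonlinearity, with slope $1+\alpha/2$ on the gap side of every edge, for which the relevant limit exists and equals the bound for every $S_0$.*

**Remark.** Relation (26) also describes the approach to the median. Suppose that the only gap is a bounded interval $\Omega$, on which $F=F_\Omega$, and that $Q_f>0$ everywhere. Taking $\beta=0$ and applying the Cauchy-Schwarz inequality shows that the time to descend from $S_0$ to $S_1$ satisfies
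$$\int_{S_1}^{S_0}\frac{dS}{Q_f(S)}\ge\frac{4(\sqrt{S_0}-\sqrt{S_1})^2}{(2F_\Omega-1)^2\int_\Omega de/B_0(e)}.$$

### 5.3. Examples

*Uniform noise.* On $[-1,1]$ we have $\alpha=\omega=1$. The dead zone
$$f[e]=\tfrac32\operatorname{sign}[e]\,(|e|-1)_+$$
has $Q_f>0$ everywhere and attains the optimum, $S(t)\sim32\pi/(9t^2)\approx11.2/t^2$. Unit slope, which is the long-filter counterpart of the projection in [5, 6], gives $9\pi/(2t^2)\approx14.1/t^2$.

For comparison, the time-varying choice $f=-Sp_e'/p_e$ of [1] has
$$Q\sim S^{3/2}\int\frac{\phi_1(x)^2}{P(Z>x)}\,dx\approx0.903\,S^{3/2}.$$
It gives about $4.9/t^2$. Time invariance therefore costs about 3.6 dB, with no loss in the exponent.

*Binary noise.* Here $\alpha=0$, $\omega=2$, and $q^\star=1$. A fixed nonlinearity achieves $S(t)=\exp(-t+o(t))$. Since $Q_f(S)\le S$ for every $f$, a time-varying nonlinearity cannot improve this exponent.

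*Laplacian noise with a notch.* Remove $(1,1+\Delta)$ from the standard Laplacian density and renormalize. For every $\Delta>0$, a fixed nonlinearity achieves $S(t)\sim32\pi/(9\omega^2t^2)$ from every initial condition. Here $\omega$ is the sum of the density values at the two edges. If $(-\Delta,\Delta)$ is removed instead, Theorem 2(d) applies, however wide the notch is.

## 6. CONCLUSION

For independent Gaussian regressors, finite-variance noise, and admissible nonlinearities, a constant step size forces a residual error only when the noise has full support. Any gap permits exact convergence, and an off-median gap permits monotone convergence from every initial condition. The gain conservation relation explains the exception at the median, and its weighted form gives the optimum rate for power-law edges.

The designs require knowledge of the noise distribution. For a bounded gap, the global nonlinearity is obtained by an existence argument, and we have no closed form for it. We have not determined the corresponding criterion for non-Gaussian regressors.
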